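# Max Graph Neural Networks Have Datalog Programs of Linear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset transformations computed by graph neural networks (GNNs) with max aggregation are known to be expressible in Datalog with negation-as-failure. The known translation enumerates the feature vectors that a network can produce. It therefore yields at least exponentially many rules, and it fails when there are infinitely many such vectors. We give a translation that avoids this enumeration. Every max GNN with rational parameters and a continuous piecewise linear activation, described by $n$ bits, is exactly equivalent to a program with $O(n)$ rules, each with at most two variables and three body literals. This bound is optimal up to a logarithmic factor, whereas programs in the earlier format require exponential size. The construction also gives polynomial-size programs for the equilibria of contracting recurrent max GNNs, whose features can take infinitely many values.

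## 1 Introduction

A model that completes a knowledge graph or classifies its entities maps one set of facts to another. Graph neural networks (GNNs) are a common way of learning such maps. When a trained GNN can be replaced by an equivalent set of rules, its predictions can be reproduced by a rule engine and examined with logical tools. This requires the rules to be few enough to write down.

Tena Cucala and Cuenca Grau (2024) established such a correspondence for GNNs with max aggregation. Their main theorem (Theorem 7 of their paper) gives, for each max GNN with $L$ layers, a Datalog program with negation whose $(L+2)$-fold application coincides with the network on all datasets. The proof observes that only finitely many feature vectors can arise, and introduces rules for all their combinations. With $\delta$ unary predicates and a set $\mathsf{Col}$ of binary ones, the first layer alone contributes at least $2^{\delta(|\mathsf{Col}|+1)}$ rules. The authors report that the number of rules obstructed extraction of the full program.

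Later work identified the expressive power of max GNNs as that of modal logic (see Kuusisto and Lutz 2026), again through the finiteness of the set of features or vertex types. Bonet (2026) compiled recurrent networks into fixpoint logics, assuming among other things that the set of limit features is finite.

In this paper, we replace enumeration by arithmetic. We consider networks with rational parameters and a continuous piecewise linear activation, such as ReLU, leaky ReLU or truncated ReLU. Our main result (Theorem 8) is that **every such max GNN of size $n$ has an equivalent program with $O(n)$ rules**, computable in polynomial time. The rule language and the notion of equivalence are those of Tena Cucala and Cuenca Grau. The equivalence is exact, and it needs no classification margin and no bound on the degree of the data.

We then remove the restriction to finite depth (Theorem 11). The equilibrium of a contracting recurrent max GNN is captured by a program of polynomial size, even though its features may range over an infinite set.

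Finally, we prove lower bounds. The linear bound is optimal up to a logarithmic factor. Unlike the earlier programs, ours store information on edges and are applied $O(n^2)$ rather than $L+2$ times; giving up either feature forces exponential size. In the recurrent case, rationality cannot be dropped, and contraction cannot be weakened to convergence.

## 2 Preliminaries

**Datalog with Negation** Fix unary predicates $U_1,\dots,U_\delta$ and a binary predicate $E^c$ for each colour $c$ in a finite nonempty set $\mathsf{Col}$. A *dataset* $D$ is a finite set of facts over these *data predicates*. We write $V_D$ for its set of constants and $N_c(v)$ for $\{w\mid E^c(v,w)\in D\}$. The expression $[\psi]$ is $1$ if $\psi$ holds and $0$ otherwise. Logarithms are binary.

A *rule* has the form $P_1\wedge\dots\wedge P_i\wedge\mathsf{not}\,Q_1\wedge\dots\wedge\mathsf{not}\,Q_j\to H$. Its atoms are unary or binary and may use auxiliary predicates. They contain no constants, and each variable occurs in a positive body atom. A rule is *simple* if it has at most three body literals and one positive body atom contains all its variables. Simple rules thus have at most two variables and are tree-shaped.

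A *program* $\mathcal P$ is a finite set of rules. It has $|\mathcal P|$ rules and $\|\mathcal P\|$ occurrences of atoms. For a set of facts $I$, the set $T_{\mathcal P}(I)$ consists of the heads of all rule instances whose positive atoms belong to $I$ and whose negated atoms do not. Facts are not retained unless they are derived again. We call $T^k_{\mathcal P}(D)$ *round* $k$ of $\mathcal P$ on $D$.

**Max GNNs** A *max GNN* $\mathcal N$ with $L$ layers has dimensions $\delta_0,\dots,\delta_L$, where $\delta_0=\delta_L=\delta$. It assigns to each $v\in V_D$ the vector $\mathbf v_0=([U_i(v)\in D])_{i\le\delta}$, and then the vectors

$$\mathbf v_\ell=\sigma\Big(\mathbf A_\ell\mathbf v_{\ell-1}+\sum_{c\in\mathsf{Col}}\mathbf B^c_\ell\max_{w\in N_c(v)}\mathbf w_{\ell-1}+\mathbf b_\ell\Big).$$

The activation $\sigma$ and the maximum act coordinatewise, and an empty maximum is zero. Given a classifier $\mathsf{cls}:\mathbb R\to\{0,1\}$, the dataset $T_{\mathcal N}(D)$ consists of the binary facts of $D$ and all facts $U_i(v)$ with $\mathsf{cls}((\mathbf v_L)_i)=1$.

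**Rational Networks** Let $\mathsf{relu}(x)=\max(x,0)$. We call $\mathcal N$ *rational* if its matrices and biases are rational, its activation has the form

$$\sigma(x)=\alpha_0x+\gamma_0+\sum_{j=1}^{e}\alpha_j\,\mathsf{relu}(x-\gamma_j)\tag{1}$$

with rational coefficients, and $\mathsf{cls}(x)$ is determined by the signs of $x-\theta_1,\dots,x-\theta_e$ for rational thresholds $\theta_j$. Signs are three-valued, so thresholds may be strict or non-strict. We treat $e$ as a constant.

The *precision* $\beta$ is the least positive integer such that all these rationals have numerators and denominators of absolute value below $2^\beta$. If the matrices and biases have $p$ entries in total, then the *size* of $\mathcal N$ is $n=p\beta$.

Some restriction of this kind is needed for a size bound. With an arbitrary classifier, one neuron with weights $1,2,4,\dots$ computes any of the $2^{2^\delta}$ Boolean functions of $\mathbf v_0$.

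## 3 From Max GNNs to Programs of Linear Size

The translation has three stages. In Section 3.1 we show that simple rules can simulate Boolean hardware placed on the vertices and edges of a dataset. In Section 3.2 we show that such hardware can compute features one digit at a time, using memory that does not grow with the number of digits. In Section 3.3 we rescale a GNN so that each parameter needs only $O(\beta)$ hardware, whatever the depth of the network.

### 3.1 Simulating Machines by Rules

**Definition 1.** A *machine* $\mathcal M$ is a finite set of *wires*. On a dataset $D$ and in each *step* $t=1,2,\dots$, a *vertex wire* carries a bit at each $v\in V_D$, and a *$c$-wire* carries a bit at each pair $(v,w)$ with $w\in N_c(v)$. Each wire is one of the following.

- An *input* is a vertex wire that carries $1$, or $[U_i(v)\in D]$ for a fixed $i$.
- A *conjunction* or *negation* applies that operation to wires of its own sort.
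- A *copy* is a $c$-wire that carries at $(v,w)$ the bit of a given vertex wire at $v$, or else its bit at $w$.
- A *collector* is a vertex wire that carries at $v$ the disjunction of the bits of a given $c$-wire at all pairs $(v,w)$.
- A *cell* carries $0$ in step $1$. In step $t+1$ it carries the bit that a given wire of the same sort, its *feed*, carried in step $t$.

Every cycle of dependencies passes through a cell. Vertex wires $o_1,\dots,o_\delta$ are designated as outputs. The dataset $\mathcal M_t(D)$ consists of the binary facts of $D$ and all $U_i(v)$ such that $o_i$ carries $1$ at $v$ in step $t$. The *size* of $\mathcal M$ is its number of wires plus $\delta+|\mathsf{Col}|$.

A program can give the wires time to settle by updating the cells only at regular intervals. Let $\mathcal P_{\mathsf{out}}$ be the renaming program with the rules $O_i(x)\to U_i(x)$ and $W^c(x,y)\to E^c(x,y)$.

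**Lemma 2.** *Let $\mathcal M$ be a machine of size $m$, and let $d=m+1$.*

*(a) There is a program $\mathcal P$ with $O(m)$ simple rules such that $T_{\mathcal P_{\mathsf{out}}}(T^k_{\mathcal P}(D))=\mathcal M_t(D)$ for all $D$, all $t\ge1$, and all $k$ with $td<k\le(t+1)d$.*

*(b) For each $t\ge1$, there is a program $\mathcal P'$ with $O(m+t)$ simple rules such that $T^{td+2}_{\mathcal P'}(D)=\mathcal M_t(D)$ for all $D$.*

*Proof.* (a) For each atom $B$ of the form $U_i(x)$, $E^c(x,y)$ or $E^c(y,x)$, include $B\to\mathit{Dom}(x)$ and $B\to C_0(x)$. For each $c$ and each $0\le j<d$, include also

$$\begin{aligned}E^c(x,y)&\to W^c(x,y),& W^c(x,y)&\to W^c(x,y),\\ \mathit{Dom}(x)&\to\mathit{Dom}(x),& C_j(x)&\to C_{(j+1)\bmod d}(x).\end{aligned}$$

No rule of $\mathcal P$ will have a data predicate in its head. Hence, in each round $k\ge1$, the predicate $\mathit{Dom}$ holds of all constants, $W^c$ is a copy of $E^c$, and $C_{d-1}$ holds exactly when $d$ divides $k$.

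Each wire $f$ has a predicate $R_f$. For the constant input, this is $\mathit{Dom}$. For the other inputs we use $U_i(x)\to R_f(x)$ and $R_f(x)\to R_f(x)$. For a vertex wire, let $\bar x=x$ and $G=\mathit{Dom}(x)$. For a $c$-wire, let $\bar x=(x,y)$ and $G=W^c(x,y)$. A wire $f$ with arguments $f_1,f_2$, or with feed $f_1$, receives the following rules.

$$\begin{array}{ll}
\text{conjunction:}&R_{f_1}(\bar x)\wedge R_{f_2}(\bar x)\to R_f(\bar x)\\
\text{negation:}&G\wedge\mathsf{not}\,R_{f_1}(\bar x)\to R_f(\bar x)\\
\text{copy:}&G\wedge R_{f_1}(z)\to R_f(x,y),\ \text{ with } z=x\text{ or }z=y\\
\text{collector:}&R_{f_1}(x,y)\to R_f(x)\\
\text{cell:}&R_{f_1}(\bar x)\wedge C_{d-1}(x)\to R_f(\bar x)\\
&R_f(\bar x)\wedge\mathsf{not}\,C_{d-1}(x)\to R_f(\bar x)
\end{array}$$

Finally, $O_i$ receives the rules of a cell with feed $o_i$.

We show by induction on $t$ that inputs and cells have their step-$t$ values throughout rounds $(t-1)d+1,\dots,td$. This is immediate for $t=1$. Assume that it holds for $t$. By induction on $j$, a wire at depth $j$ above the inputs and cells has its step-$t$ value in rounds $(t-1)d+1+j,\dots,td$. Since $j<d$, all wires are correct in round $td$. The cells read their feeds from that round and then keep their values until round $(t+1)d$. This completes the induction. Applied to the cells $O_i$, it gives (a).

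(b) Add the rules $B\to S_1(x)$ for the atoms $B$ above. For $1\le j\le t$, add

$$S_j(x)\wedge\mathsf{not}\,C_{d-1}(x)\to S_j(x),\qquad S_j(x)\wedge C_{d-1}(x)\to S_{j+1}(x).$$

Then $S_{t+1}$ first holds in round $td+1$, and it does so at every constant. Every rule so far has at most two body literals. Add $\mathsf{not}\,S_{t+1}(x)$ to each of them. Then add the rules of $\mathcal P_{\mathsf{out}}$, each with the extra body atom $S_{t+1}(x)$. These last two changes do not affect rounds up to $td+1$. Only the output rules fire on that round, so round $td+2$ is $\mathcal M_t(D)$. ∎

### 3.2 Computing Features Digit by Digit

We describe the arithmetic of a network by a system of elementary equations. The system may be cyclic, which will be needed in Section 4.

**Definition 3.** A *max circuit* is a finite set of *gates*. Each gate specifies its value $z(v)$ at each $v\in V_D$, in terms of the values $x,y$ of at most two argument gates, by one of the following equations.

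$$\begin{array}{ll}
\text{input:}&z(v)=1\quad\text{or}\quad z(v)=[U_i(v)\in D]\\
\text{linear:}&z(v)=(a\,x(v)+b\,y(v))/q\quad\text{with } a,b,q\in\mathbb Z,\ q\ge1\\
\text{rectifier:}&z(v)=\mathsf{relu}(x(v))\\
\text{aggregator:}&z(v)=\max_{w\in N_c(v)}x(w)\\
\text{delay:}&z(v)=x(v)
\end{array}$$

Every cycle passes through a delay. A *solution* on $D$ is an assignment of reals that satisfies all the equations. The circuit has *precision* $\beta\ge1$ if $|a|,|b|,q<2^\beta$ in all linear gates.

We approximate a solution by integers at a growing scale. Fix an integer period $r\ge1$. For $t\ge1$, let $s_t=2^{\lfloor(t-1)/r\rfloor}$. Let $\mu_1=1$, and let $\mu_t=s_t/s_{t-1}\in\{1,2\}$ for $t\ge2$.

**Definition 4.** The *run* of a max circuit on $D$ assigns integers $Z_t(v)$ to each gate. We set $Z_0=0$. For $t\ge1$, with $X$ and $Y$ denoting the runs of the arguments, $Z_t(v)$ is given for the five kinds of gates, respectively, by

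$$s_tz(v),\qquad\Big\lfloor\frac{aX_t(v)+bY_t(v)}q\Big\rfloor,\qquad\mathsf{relu}(X_t(v)),\qquad\max_{w\in N_c(v)}X_t(w),\qquad\mu_tX_{t-1}(v).$$

For an integer $K\ge2$, the circuit is *$(r,K)$-accurate* if it has a unique solution on every dataset and, for all gates, constants $v$, and $t\ge1$,

$$|z(v)|\le K\qquad\text{and}\qquad|Z_t(v)-s_tz(v)|\le K.\tag{2}$$

The integers $Z_t$ are too large to store. The machine will instead pass on the *digits* $\partial Z_t=Z_t-\mu_tZ_{t-1}$. By (2), we have $|\partial Z_t|\le3K$ for all $t\ge1$.

The difficulty lies in comparisons, since an aggregator must compare arbitrarily many numbers whose earlier digits have been discarded. However, the difference of two numbers is either small enough to store, or so large that its sign will never change again.

To make this precise, let $Y_0=0,Y_1,\dots$ be integers, and let $y$ be a real with $|Y_t-s_ty|\le J$ for all $t\ge1$. The *summary* $\widehat Y_t$ equals $Y_t$ if $|Y_j|\le2J$ for all $j\le t$. Otherwise it is $+\infty$ or $-\infty$, according to the sign of the first $Y_j$ with $|Y_j|>2J$.

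**Lemma 5.** *(a) The summary $\widehat Y_t$ is determined by $\widehat Y_{t-1}$, $\mu_t$ and $\partial Y_t$.*

*(b) If $\widehat Y_t$ is infinite, then $y$ and all $Y_u$ with $u\ge t$ are nonzero and have the sign of $\widehat Y_t$.*

*(c) If $s_t|y|>3J$, then $\widehat Y_t$ is infinite.*

*Proof.* An infinite summary never changes. A finite one is updated by computing $Y_t=\mu_tY_{t-1}+\partial Y_t$ and comparing it with $\pm2J$. This gives (a). If $Y_j>2J$, then $s_jy>J$. Hence $y>0$, and $Y_u\ge s_uy-J>0$ for all $u\ge j$. The negative case is symmetric, which gives (b). For (c), we have $|Y_t|\ge s_t|y|-J>2J$. ∎

We can now build the machine. It keeps summaries at the vertices for all gates, and on the edges for aggregators.

**Lemma 6.** *Given an $(r,K)$-accurate max circuit with $g$ gates and precision $\beta$, one can construct a machine with $O(g\beta\log K+\log r)$ wires and the following property. For each gate, two vertex wires report the sign of $z(v)$ at $v$ in step $t$, provided that $z(v)=0$ or $s_t|z(v)|>3K$. The construction takes time polynomial in the bound on the number of wires.*

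*Proof.* In step $t$, the machine computes $\partial Z_t(v)$ for every gate and every $v$. Digits and summaries are stored in binary on $O(\log K)$ wires. Zero is encoded by the all-zero string, so the cells below start with the correct values. A cell fed by the constant $1$ indicates whether $t>1$. Together with a counter modulo $r$, it provides $\mu_t$.

For each gate, cells hold $\widehat Z_{t-1}(v)$, taken with $J=K$. Once the digit is known, the update in Lemma 5(a) gives $\widehat Z_t(v)$ using $O(\log K)$ wires. The machine reports the sign of this summary if it is infinite, and zero otherwise. By Lemma 5(b) and (c), the report is correct under the stated condition. It remains to compute the digits.

*Inputs.* The digit is $z(v)$ in step $1$, and $0$ afterwards.

*Delays.* The digit is $0$ in step $1$, and $\mu_t\,\partial X_{t-1}$ afterwards. Cells hold $\partial X_{t-1}$.

*Linear gates.* Let $\rho_t=aX_t+bY_t-qZ_t$, so that $\rho_0=0$ and $0\le\rho_t<q$. Cells hold $\rho_{t-1}$. We have

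$$\mu_t\rho_{t-1}+a\,\partial X_t+b\,\partial Y_t=q\,\partial Z_t+\rho_t.$$

Thus $\partial Z_t$ and $\rho_t$ are the quotient and remainder of the left-hand side on division by $q$. Schoolbook multiplication computes that side with $O(\beta\log K)$ wires. After adding $3Kq$ to it, the quotient lies in $[0,6K]$. Long division therefore takes $O(\log K)$ stages of $O(\beta)$ wires each.

*Rectifiers.* By Lemma 5(b), the digit is $\partial X_t$ if $\widehat X_{t-1}=+\infty$, and it is $0$ if $\widehat X_{t-1}=-\infty$. Otherwise $X_{t-1}$ is known, and the digit is $\mathsf{relu}(\mu_tX_{t-1}+\partial X_t)-\mu_t\,\mathsf{relu}(X_{t-1})$. This takes $O(\log K)$ wires.

*Aggregators.* For $w\in N_c(v)$, define the gap $G_t(v,w)=X_t(w)-Z_t(v)\le0$. It differs from $s_t(x(w)-z(v))$ by at most $2K$. Cells at $(v,w)$ hold $\widehat G_{t-1}(v,w)$, taken with $J=2K$. Call the edge *live* if this summary is finite. If $N_c(v)\neq\emptyset$, then

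$$\partial Z_t(v)=\max_{w\in N_c(v)}\big(\mu_tG_{t-1}(v,w)+\partial X_t(w)\big).\tag{3}$$

An edge that is not live has $G_t(v,w)<0$ by Lemma 5(b), so it does not attain this maximum. We may thus restrict (3) to live edges. On each of them, the term is an integer in $[-11K,3K]$ that can be computed from the cells and from copies of $\mu_t$ and $\partial X_t(w)$.

Add $11K$ to each term, and let $b_1,b_2,\dots$ be the wires carrying its $O(\log K)$ bits, the most significant first. Let $A_0$ mark the live edges, and define

$$m_j(v)=\bigvee_{w\in N_c(v)}\big(A_{j-1}(v,w)\wedge b_j(v,w)\big),\qquad A_j(v,w)=A_{j-1}(v,w)\wedge\big(b_j(v,w)\vee\neg m_j(v)\big).$$

By induction, $m_1,\dots,m_j$ are the leading bits of the shifted maximum, and $A_j$ marks the live edges whose terms begin with these bits. Each $j$ needs a constant number of wires. Subtracting $11K$ gives $\partial Z_t(v)$. If $v$ has no live edge, then $N_c(v)=\emptyset$, and we output the digit $0$. Finally, the edge summaries are updated using $\partial G_t(v,w)=\partial X_t(w)-\partial Z_t(v)$.

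Every gate uses $O(\beta\log K)$ wires. The digit of a delay depends only on cells, so every cycle of wires passes through a cell. ∎

The next lemma bounds the number of digits needed before all reported signs are correct.

**Lemma 7.** *Suppose that a max circuit with $g$ gates and precision $\beta$ has a unique solution on $D$. Then each nonzero value in this solution has absolute value at least $2^{-(\beta+2)g|V_D|}$. If the circuit has no delays, then the bound is $2^{-\beta g}$.*

*Proof.* If there are no delays, order the gates topologically. By induction, the values of each gate become integers when multiplied by the product of the denominators $q$ occurring up to that gate. This product is at most $2^{\beta g}$.

In general, take one variable for each gate and constant, and keep all equations that are linear. Replace each nonempty maximum, including each rectifier, by inequalities stating that it is at least each of its arguments, and by an equation with an argument that attains it in the solution.

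The resulting polyhedron contains the solution, and each of its points is a solution. It is therefore a single point, which is determined by $g|V_D|$ linearly independent tight constraints. These constraints are integral, and the absolute values of the coefficients in each sum to at most $2^{\beta+2}$. Their determinant thus has absolute value at most $2^{(\beta+2)g|V_D|}$, and Cramer's rule gives the claim. ∎

### 3.3 Construction of the Program

Rounding errors may grow exponentially with the depth of a network, which would make $K$ too large. We prevent this by scaling values down at every linear gate. This does not affect signs, and it yields $K=2$.

**Theorem 8.** *Given a rational max GNN $\mathcal N$ of size $n$, one can compute in polynomial time a program $\mathcal P$ with $O(n)$ simple rules and an integer $k=O(n^2)$ such that $T_{\mathcal N}(D)=T^k_{\mathcal P}(D)$ for every dataset $D$.*

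*Proof.* Let $\mathcal N$ have $p$ entries and precision $\beta$. Call a linear gate *damped* if $|a|+|b|\le q/2$.

Consider gates $x_1,\dots,x_N$ and rationals $w_1,\dots,w_N$ of precision $\beta$. Multiply each $x_j$ by $w_j2^{-\beta-1}$, pad the list with zero gates until its length is a power of two, and combine the results in a complete binary tree of gates $(x+y)/4$. This uses $O(N)$ damped gates of precision $2\beta+1$. The root has the value

$$2^{-\beta-1}\,4^{-\lceil\log N\rceil}\sum_jw_jx_j,\tag{4}$$

where the leading factor depends only on $N$ and $\beta$.

Say that a list of gates *represents* a vector $\mathbf u(v)$ if its values are $\lambda\cdot(\mathbf u(v),1)$ for some $\lambda>0$ that is independent of $v$ and $D$. The input gates represent $\mathbf v_0$. By (4), an affine map from $\mathbb R^N$ to $\mathbb R^{N'}$ with entries of precision $\beta$ can be applied to a representation using $O((N+1)(N'+1))$ gates. Rectifiers and aggregators commute with multiplication by $\lambda$.

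Given a representation of $\mathbf v_{\ell-1}$, we append its aggregates for all colours and apply the affine map of layer $\ell$. We then evaluate (1) separately in each coordinate, using two affine maps of constant dimension with rectifiers between them. Every coordinate acquires the same factor, so we obtain a representation of $\mathbf v_\ell$. The number of new gates is linear in the number of entries of the layer.

After layer $L$, we add gates for positive multiples of all differences $(\mathbf v_L)_i-\theta_j$. The circuit has $g=O(p)$ gates and no delays.

All linear gates are damped, so all values lie in $[-1,1]$. Take $r=1$. We claim that $|Z_t(v)-s_tz(v)|\le2$ at every gate. Inputs have no error, and rectifiers and aggregators do not increase the largest error of their arguments. A damped gate whose arguments have error at most $2$ has error at most $\frac12\cdot2+1$. Hence the circuit is $(1,2)$-accurate.

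Lemma 6 now gives a machine with $O(p\beta)=O(n)$ wires. Let $t=(2\beta+1)g+4=O(n)$. By Lemma 7, each nonzero value satisfies $s_t|z(v)|\ge8>3K$, so all signs are reported correctly in step $t$. A constant number of further wires for each $i$ computes $\mathsf{cls}((\mathbf v_L)_i)$ from these signs.

The resulting machine has size $O(n)$ and satisfies $\mathcal M_t(D)=T_{\mathcal N}(D)$. Lemma 2(b) gives $\mathcal P$ and $k$. Each of these constructions takes polynomial time. ∎

The machine can also be unrolled for use with the usual stratified semantics. We give each wire one predicate per step, let each cell read its feed from the previous step, and omit the clock and the persistence rules. The result is a nonrecursive program with $O(n^2)$ simple rules that computes $T_{\mathcal N}$ into fresh output predicates.

## 4 Contracting Recurrent Max GNNs

Section 3.2 does not assume that features range over a finite set. In this section, we use it for networks that repeat one layer until they reach an equilibrium, in the manner of Scarselli et al. (2009) and Gu et al. (2020). All norms are maximum norms, taken over all constants and coordinates.

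**Definition 9.** A *recurrent max GNN* $\mathcal N$ of dimension $h\ge\delta$ acts on assignments $\mathbf x:V_D\to\mathbb R^h$ by

$$F(\mathbf x)(v)=\sigma\Big(\mathbf A\mathbf x(v)+\sum_{c\in\mathsf{Col}}\mathbf B^c\max_{w\in N_c(v)}\mathbf x(w)+\mathbf C\mathbf v_0+\mathbf b\Big).$$

Rationality, precision and size are defined as before. For an integer $\kappa\ge1$, the network is *$\kappa$-contracting* if, on all datasets and for all $\mathbf x,\mathbf y$ and $j\ge0$,

$$\|F^j(\mathbf x)-F^j(\mathbf y)\|\le\kappa\,2^{-j/\kappa}\,\|\mathbf x-\mathbf y\|.\tag{5}$$

Some power of $F$ is then a contraction, so the iterates of $F$ converge to its unique fixed point $\mathbf x^*$. The dataset $T_{\mathcal N}(D)$ consists of the binary facts of $D$ and all $U_i(v)$ with $\mathsf{cls}(\mathbf x^*(v)_i)=1$.

**Example 10.** Take one colour and $h=\delta=1$, and let

$$F(\mathbf x)(v)=\mathsf{relu}\Big(\tfrac12[U_1(v)\in D]+\tfrac12\max_{w\in N_c(v)}\mathbf x(w)\Big).$$

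This network is $1$-contracting. At the first vertex of a directed path, $\mathbf x^*$ is the number whose binary expansion is spelled by the labels along the path. Thus every dyadic rational in $[0,1)$ occurs as a feature. The test $\mathbf x^*(v)>0$ expresses reachability of $U_1$, which no GNN of finite depth can express.

For such networks, we double the scale slowly enough for contraction to absorb the rounding errors.

**Theorem 11.** *Let $\mathcal N$ be a rational $\kappa$-contracting recurrent max GNN of size $n=p\beta$. From $\mathcal N$ and $\kappa$, one can compute in time polynomial in $n+\log\kappa$ a program $\mathcal P$ with $O(n(\beta+\log(p\kappa)))$ simple rules such that*

$$T_{\mathcal N}(D)=T_{\mathcal P_{\mathsf{out}}}(T^k_{\mathcal P}(D))\tag{6}$$

*for every dataset $D$ and every $k\ge k_0$, where $k_0=O\big(|\mathcal P|\,\kappa\,(n|V_D|+\log\kappa)\big)$.*

*Proof.* Take $h$ delay gates, representing $\mathbf x$. Compute $F(\mathbf x)$ from them and the inputs, using one linear gate for each multiplication by a parameter and for each binary addition. No rescaling is applied. Make the $h$ gates holding the result the arguments of the delays. This circuit has $O(p)$ gates and precision $\beta$. Its solutions correspond to the fixed points of $F$, so it has exactly one on every dataset.

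For a given gate, let $\varphi(\mathbf x)$ be its value when the delays hold $\mathbf x$. There is an integer $\Gamma=O(p4^\beta)$ such that, for every gate:

- $\|\varphi(\mathbf 0)\|\le\Gamma$;
- $\|\varphi(\mathbf x)-\varphi(\mathbf y)\|\le\Gamma\|\mathbf x-\mathbf y\|$;
- for any integer values of the inputs and delays, rounding down at all linear gates changes the value of the gate by at most $\Gamma$.

Indeed, an argument of $\sigma$ is a sum of at most $p$ products, with coefficients below $2^\beta$ in absolute value and rounding errors below $1$. Evaluating (1) multiplies the resulting bounds by $O(2^\beta)$ and adds $O(4^\beta)$.

Consider the run with period $r=2\kappa$. Let $\mathbf x_0=\mathbf 0$. For $t\ge1$, let $s_t\mathbf x_t$ be the contents of the result gates at time $t$. The delays hold $s_t\mathbf x_{t-1}$ at time $t$, and the inputs are also scaled by $s_t$. All other gate equations are positively homogeneous, so every gate satisfies

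$$\|Z_t-s_t\varphi(\mathbf x_{t-1})\|\le\Gamma.\tag{7}$$

In particular, $\|\mathbf x_t-F(\mathbf x_{t-1})\|\le\Gamma/s_t$.

We use the bound $\sum_{j\ge0}2^{-j/\nu}\le2\nu$, which holds for $\nu\ge1$. By (5),

$$\|\mathbf x^*\|\le\sum_{j\ge0}\|F^{j+1}(\mathbf 0)-F^j(\mathbf 0)\|\le2\kappa^2\Gamma.$$

Next, we have the telescoping identity

$$\mathbf x_t-\mathbf x^*=F^t(\mathbf 0)-F^t(\mathbf x^*)+\sum_{j=1}^t\Big(F^{t-j}(\mathbf x_j)-F^{t-j}(F(\mathbf x_{j-1}))\Big).$$

Since $s_t\le2^{t/\kappa}$ and $s_t/s_j\le2\cdot2^{(t-j)/(2\kappa)}$, another application of (5) yields

$$s_t\|\mathbf x_t-\mathbf x^*\|\le\kappa\|\mathbf x^*\|+2\kappa\Gamma\sum_{j=1}^t2^{-(t-j)/(2\kappa)}\le2\kappa^3\Gamma+8\kappa^2\Gamma\le10\kappa^3\Gamma.$$

Consequently, $s_t\|\mathbf x_{t-1}-\mathbf x^*\|\le20\kappa^3\Gamma$ for all $t\ge1$.

The value of a gate in the solution is $z=\varphi(\mathbf x^*)$. By (7) and the choice of $\Gamma$,

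$$\|Z_t-s_tz\|\le\Gamma+20\kappa^3\Gamma^2\qquad\text{and}\qquad\|z\|\le\Gamma+2\kappa^2\Gamma^2.$$

To treat the classifier, add gates for the differences $\mathbf x(v)_i-\theta_j$. They satisfy the three conditions on $\Gamma$ as well, and hence the same estimates. The circuit is thus $(2\kappa,K)$-accurate with $K=21\kappa^3\Gamma^2$, and $\log K=O(\beta+\log(p\kappa))$.

Lemma 6 gives a machine of size $O(n(\beta+\log(p\kappa)))$, to which we attach outputs as in Theorem 8. By Lemma 7, all signs are correct in every step $t\ge t_0$, for some $t_0=O(\kappa(n|V_D|+\log\kappa))$. Hence $\mathcal M_t(D)=T_{\mathcal N}(D)$ for all such $t$, and Lemma 2(a) completes the proof. ∎

For a fixed network, the output thus becomes exact after $O(|V_D|)$ rounds, even when a feature lies on a threshold. The network itself may only approach its equilibrium in the limit.

Contraction can be certified from the weights by a spectral condition of the kind used by Gu et al. (2020). Let $\Lambda$ be the largest absolute slope of $\sigma$, and let $\mathbf M=\Lambda(|\mathbf A|+\sum_c|\mathbf B^c|)$, with absolute values taken entrywise.

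**Corollary 12.** *If $\mathcal N$ is rational and $\mathbf M$ has spectral radius below $1$, then a program of simple rules that satisfies (6) on each $D$ for all sufficiently large $k$ can be computed in time polynomial in $n$.*

*Proof.* Let $\mathbf u=(\mathbf I-\mathbf M)^{-1}\mathbf 1=\sum_{j\ge0}\mathbf M^j\mathbf 1\ge\mathbf 1$, and let $\kappa=\lceil\|\mathbf u\|\rceil$. Both can be computed in binary in polynomial time. We have $\mathbf M\mathbf u=\mathbf u-\mathbf 1\le(1-1/\kappa)\mathbf u$, and hence $\|\mathbf M^j\mathbf 1\|\le\kappa(1-1/\kappa)^j\le\kappa2^{-j/\kappa}$.

Let $\Delta(\mathbf x,\mathbf y)_i=\max_v|\mathbf x(v)_i-\mathbf y(v)_i|$. Then $\Delta(F(\mathbf x),F(\mathbf y))\le\mathbf M\,\Delta(\mathbf x,\mathbf y)$. Iterating this inequality gives (5), so Theorem 11 applies. ∎

## 5 Limits of the Translation

In this section, we show that the main features of Theorems 8 and 11 are necessary. The programs considered here need not be simple. All networks use ReLU and a single colour. We write $u$ for $[U_1(v)\in D]$, and $\max f$ for the maximum of a feature $f$ over the neighbours of $v$.

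### 5.1 Size, Arity and Number of Rounds

**Proposition 13.** *For infinitely many $n$, there is a rational max GNN $\mathcal N$ of size $n$ such that $T_{\mathcal N}=T^k_{\mathcal P}$ implies $\|\mathcal P\|+\log k=\Omega(n/\log n)$.*

*Proof.* Let $\delta=1$ and $L\ge2$. For a word $w\in\{0,1\}^L$, let the hidden layers keep $u$. Compute $f_1=[u=w_1]$ and $f_\ell=\mathsf{relu}(\max f_{\ell-1}+[u=w_\ell]-1)$, and output $f_L$. Here $[u=w_\ell]$ is $u$ or $1-u$, so the network has size $\Theta(L)$.

It tests whether some walk from $v$ spells $w$ backwards. The $2^L$ words therefore give distinct transformations. Up to renaming, there are only $2^{O(s\log s)}$ pairs $(\mathcal P,k)$ with $\|\mathcal P\|+\log k\le s$, and the claim follows. ∎

Call a program *essentially monadic* if each rule with a binary head has the form $R(x,y)\to R'(x,y)$. Rules with unary heads may have arbitrary bodies. The programs of Tena Cucala and Cuenca Grau (2024) have this form, once their test for the absence of neighbours is expressed by a unary predicate. The next theorem shows that no optimisation within this form achieves both polynomial size and polynomially many rounds.

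**Theorem 14.** *For each $m\ge1$, there is a rational max GNN $\mathcal N$ of size $O(m)$ such that $|\mathcal P|\cdot k\ge2^m-1$ whenever $\mathcal P$ is essentially monadic and $T_{\mathcal N}=T^k_{\mathcal P}$.*

*Proof.* *The network.* Let $\delta=1$. The first $m$ layers keep $u$ and compute $f_\ell=(u+\max f_{\ell-1})/2$, where $f_0=0$. The next layer computes $z=\max f_m$ and $\mathsf{relu}(z-\frac12)$.

The last $m$ layers each apply the tent map $\tau(z)=2z-4\,\mathsf{relu}(z-\frac12)$. All but the final one also store $\mathsf{relu}(\tau(z)-\frac12)$. For $i\ge1$ and $0\le j\le2^i$, the map $\tau$ sends $j/2^i$ to $j/2^{i-1}$ or $(2^i-j)/2^{i-1}$, whichever lies in $[0,1]$. Hence $\tau^m(j/2^m)=j\bmod2$. The classifier has threshold $\frac12$.

*The dataset.* Let $H$ contain all nonempty binary words of length at most $m$. A word satisfies $U_1$ if its first letter is $1$. Each word of length at least two has an edge to the word obtained by deleting its first letter. Add unlabelled vertices $a_0,\dots,a_{2^m-1}$, with edges from $a_j$ to all words of length $m$ that denote a number at most $j$. Then $z=j/2^m$ at $a_j$, so $\mathcal N$ derives $U_1(a_j)$ exactly when $j$ is odd.

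Let $\nu\ge2$ bound the number of variables in a rule of $\mathcal P$. Choose a finite loop-free digraph $\mathcal R$ in which every loop-free digraph with at most $\nu$ vertices embeds as an induced subgraph, with any one vertex sent to any prescribed vertex. A random digraph on $N$ vertices has this property with positive probability for large $N$. Indeed, there are $O_\nu(N)$ requirements, and each has $\lfloor(N-1)/\nu\rfloor$ independent trials with success probability at least $2^{-\nu^2}$.

Let $D=H\times\mathcal R$, with labels inherited from $H$ and with an edge wherever both components have one. Every vertex of $\mathcal R$ has a successor. Hence the neighbours of $(v,\rho)$ project onto those of $v$, and $\mathcal N$ computes the same features at $(v,\rho)$ as at $v$.

*The behaviour of $\mathcal P$.* In each round, each binary predicate is either empty or equal to the edge relation of $D$. Call a rule *dead* in a round if it has a positive binary atom such that its predicate is empty, or its two variables coincide, or its pair of variables also occurs in a negated atom with a nonempty predicate. Dead rules do not fire.

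We claim that, in each round, the unary facts about $(v,\rho)$ depend only on $v$, and so define a labelling of $H$. This holds in round $0$. Suppose that it holds in some round, and consider a rule with a unary head on $x$ that is not dead. It fires at $(v,\rho)$ if and only if some map from its variables to $H$ sends $x$ to $v$, sends positive binary atoms to edges, and satisfies all unary literals.

Necessity follows by projection. For sufficiency, pair the map with an induced embedding into $\mathcal R$ of the digraph that the positive binary atoms form on the variables, sending $x$ to $\rho$. This embedding ensures that all negated binary literals hold. The criterion does not mention $\rho$, which proves the claim.

For each such rule and each round $0,\dots,k-1$, consider the set of all $j$ for which such a map exists with $x\mapsto a_j$, disregarding the unary literals on $x$. This set is upward closed, because $a_j$ has no incoming edges and its neighbours are also neighbours of $a_{j+1}$. It therefore separates at most one pair $j,j+1$.

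If $|\mathcal P|\cdot k<2^m-1$, then some pair $j,j+1$ is separated by none of these sets. By induction, $a_j$ and $a_{j+1}$ have the same labels in all rounds up to $k$. But $\mathcal N$ distinguishes them, which is a contradiction. ∎

Binary predicates alone are not enough: the number of rounds must also be allowed to exceed $L+2$.

**Proposition 15.** *There are rational two-layer max GNNs $\mathcal N_\delta$ of size $O(\delta^2\log\delta)$ such that, for each fixed $k$, the equation $T_{\mathcal N_\delta}=T^k_{\mathcal P}$ implies $\|\mathcal P\|\ge2^{\delta^{\Omega(1/k)}}$.*

*Proof.* Let $s=\sum_i[U_i(v)\in D]$. Two layers compute

$$s\bmod2=\mathsf{relu}(s)+2\sum_{j=1}^{\delta-1}(-1)^j\,\mathsf{relu}(s-j).$$

Consider datasets consisting of one constant with a loop and arbitrary labels. Each round is then a Boolean vector indexed by predicates, and $\mathcal P$ defines it from the previous round by formulas in disjunctive normal form. We obtain an unbounded fan-in AND/OR circuit over input literals that computes parity, with depth $O(k)$ and size $O(k\|\mathcal P\|+\delta)$. Håstad (1986) proved that such circuits of fixed depth $d\ge2$ have size $2^{\Omega(\delta^{1/(d-1)})}$. ∎

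### 5.2 Rationality and Contraction

Say that a program *captures* a recurrent network if (6) holds on each dataset for all sufficiently large $k$. For a network that is not contracting, we define $T_{\mathcal N}$ using the limit of $F^t(\mathbf 0)$.

**Proposition 16.** *Each of the following classes contains a network that no program captures:*

*(a) $1$-contracting networks with rational weights and a real threshold;*

*(b) rational networks for which $F^t(\mathbf 0)$ converges with error $O(2^{-t})$, uniformly over all datasets.*

*Proof.* (a) In Example 10, distinct thresholds in $(0,1)$ give distinct transformations. There are only countably many programs.

(b) Fix a two-counter machine for which it is undecidable whether it halts when started in instruction $1$ with counters $(N,0)$ (Minsky 1967). Each instruction $i$ does one of three things. It may halt. It may increment a counter and go to $\mathit{next}(i)$. Or it may test a counter, going to $\mathit{zero}(i)$ if the counter is zero, and otherwise decrementing it and going to $\mathit{next}(i)$.

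We use features $y,f,\pi,g,d,c_1,c_2$, a feature $a_i$ for each instruction, and a feature $z_i$ for each test. For other instructions, $z_i$ stands for $0$. Define the linear forms $\hat c_1=c_1+d$, $\hat c_2=c_2$, and

$$q_i=[i=1]\,g+\sum_{\mathit{zero}(l)=i}z_l+\sum_{\mathit{next}(l)=i}(a_l-z_l).$$

The new features are obtained by applying $\mathsf{relu}$ to the following expressions, where $j(i)$ is the counter tested by $i$:

$$f'=1,\qquad\pi'=u-f,\qquad y'=y+\sum_{i\text{ halts}}a_i,$$

$$\begin{gathered}g'=\pi+\max g,\qquad d'=\max d+\max g,\qquad a_i'=q_i,\qquad z_i'=q_i-\hat c_{j(i)},\\ c_j'=\hat c_j+\sum_{i\text{ increments }j}q_i-\sum_{i\text{ tests }j}q_i.\end{gathered}\tag{8}$$

Consider a path $v_N\to\dots\to v_0$ on which only $v_0$ satisfies $U_1$. At $v_N$, the pair $(g,d)$ equals $(1,N)$ at time $N+2$, and $(0,0)$ at all other times. From time $N+2$ until the machine halts, $q$ indicates its current instruction and $(\hat c_1,\hat c_2)$ are its counters. Thus $y$ becomes positive at $v_N$ if and only if the machine halts.

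The expressions in (8) are positively homogeneous in $\pi$ and the features they update, and $\pi$ vanishes except at time $1$. Divide each of them by $2\Lambda$, where $\Lambda\ge1$ is an integer bounding the sum of the absolute coefficients in each. This multiplies these features at time $t\ge1$ by $(2\Lambda)^{1-t}$, and it bounds them by $2^{1-t}$ on every dataset.

The modified network therefore converges as required. With output feature $y$ and the test $y>0$, it derives $U_1(v_N)$ exactly when the machine halts. On the other hand, the rounds of a program on a given dataset form a computable, eventually periodic sequence. It is thus decidable whether a fact belongs to all sufficiently late rounds, and so no program captures the network. ∎

## 6 Related Work

The logical study of GNNs began with Barceló et al. (2020). Tena Cucala et al. (2023) related monotonic GNNs to positive Datalog, and Tena Cucala and Cuenca Grau (2024) proved the theorem that we take as our starting point. Their theorem allows arbitrary real weights and activations, whereas our size bound concerns rational piecewise linear networks. For vertex classification, these already have the full expressive power of max GNNs, which is that of modal logic (Kuusisto and Lutz 2026, Section 4.1). To our knowledge, no polynomial-size translation of exact max GNNs into Datalog with negation has been published.

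Grohe (2023) simulates the arithmetic of rational piecewise linear GNNs in a guarded logic with counting and number variables. Ahvonen, Heiman, and Kuusisto (2024) translate floating-point neural networks into Boolean rule programs with polynomial overhead. Ahvonen et al. (2023) give size-preserving translations between message-passing circuits and a rule-based modal logic. Lemma 2 is a simulation of the same kind, with memory on edges.

For recurrent GNNs, Ahvonen et al. (2024) obtain a rule-based characterisation for floating-point features and an infinitary one for real features. The compilers of Bonet (2026) are closest to Theorem 11. They cover some networks that are not contracting, but they require finitely many limit features and so exclude Example 10. The transformations in Theorem 11 are bisimulation-invariant and computable in polynomial time, so their definability in a fixpoint logic of higher arity also follows from Otto (1999). What Theorem 11 adds is a small program of guarded two-variable rules, which uses a fixed number of bits per vertex and edge.

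Computing with redundant digits, the most significant first, is the idea of on-line arithmetic (Trivedi and Ercegovac 1977). Muller (1994) studied its realisation by finite automata, and Ercegovac (1977) used it to solve diagonally dominant linear systems. Section 3.2 carries these ideas over to maxima over unbounded neighbourhoods and to nonlinear fixed points on arbitrary graphs. The bitwise elimination after (3) is the standard method of bus arbitration. Our lower bounds use the tent map as in Telgarsky (2016), and extension properties of random structures as in Fagin (1976). Proposition 16(b) follows the tradition of machine simulations by recurrent networks (Siegelmann and Sontag 1995).

## 7 Conclusion

Rational piecewise linear max GNNs can be translated exactly into Datalog with negation using a linear number of rules of constant size. The translation extends, with polynomial size, to contracting networks of unbounded depth. Our programs describe the arithmetic of a network and are not intended as short explanations for human readers, and we have not evaluated them experimentally. It remains open whether the logarithmic gap between Theorem 8 and Proposition 13 can be closed, and whether a linear bound holds in the recurrent case.
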